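\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\barr}{bar}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\title{Faces and sections of Frank-and-Wolfe sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set has the Frank-and-Wolfe property if every quadratic function bounded
below on it attains its infimum. We ask which sets occur as faces or sections
of convex sets with this property. For semialgebraic sets the answer is: all
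convex sets without flat asymptotes, and no others. One additional dimension
suffices. The proof rests on a new theorem of Frank-and-Wolfe type, which
allows arbitrary recession cones, and on the fact that the barrier cones of
convex sets without flat asymptotes are exactly the countably generated cones.
Outside the semialgebraic class the answer changes. We construct a convex set
without flat asymptotes which is not an exposed face of any convex
Frank-and-Wolfe set, in any dimension.

\medskip\noindent
{\bf Keywords:} quadratic optimization, Frank-and-Wolfe theorem, asymptotes,
barrier cone, exposed face.
\end{abstract}

\section{Introduction}

By the theorem of Frank and Wolfe \cite{FW}, finite infima of quadratic
functions over convex polyhedra are attained. Following Mart\'inez-Legaz, Noll
and Sosa \cite{JCA,MNS}, sets sharing this property are called Frank-and-Wolfe
sets, or $FW$-sets. Kummer \cite{Kummer} showed that the sum of a compact set
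and a polyhedral cone is $FW$. Luo and Zhang \cite{LZ} showed that one convex
quadratic constraint may be added to a polyhedron. Recently Lee, Li and Pham
\cite{LLP} extended this to one convex polynomial constraint, as conjectured
by Belousov and Klatte \cite{BK}.

Each of these classes is stable under intersection with affine manifolds, and
in work on mixed integer programs such stability is built into the definition
\cite{DS}. Whether the class of all $FW$-sets is stable in this sense was left
open in \cite[Sect.~5]{MNS}. It is not, and this leads to the question studied
here: \emph{which sets are sections, or exposed faces, of convex $FW$-sets?}
Exposed faces are the solution sets of linear programs, so we are also asking
how much of the property survives one step of linear optimization.

A section of a convex $FW$-set has no flat asymptotes in the sense of Klee
\cite{Klee}. By \cite{JCA,MNS}, the convex sets without flat asymptotes are
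the $qFW$-sets, those on which quasi-convex quadratics attain their finite
infima. Our main result is that for semialgebraic sets there is no other
restriction: every semialgebraic $qFW$-set in $\R^n$ is an exposed face of a
semialgebraic convex $FW$-set in $\R^{n+1}$.

The proof requires two results on asymptotic structure. The first says that
the barrier cone of a $qFW$-set has only countably many faces, and that this
characterizes such barrier cones. It is a counterpart for general convex sets
of Mirkil's theorem \cite{Mirkil} that a convex cone with closed projections
is polyhedral. The second is a Frank-and-Wolfe theorem for smooth sets which
widen fast enough at infinity. The $FW$-sets of \cite{Kummer,LZ,LLP} all have
polyhedral recession cones, and for sums of a compact set and a closed convex
cone this is unavoidable \cite[Thm.~2]{MNS}. In contrast, we find that
\emph{every} closed convex cone is the recession cone of a convex $FW$-set.

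Section \ref{sec:basic} recalls the definitions and gives a first example.
Barrier cones are treated in section \ref{sec:barrier}, and the new
Frank-and-Wolfe theorem in section \ref{sec:wide}. Section \ref{sec:faces}
combines them to prove the main result. In section \ref{sec:counter} an
argument from Diophantine approximation produces a $qFW$-set in $\R^7$ which
is not an exposed face of any convex $FW$-set. We do not decide whether every
$qFW$-set is at least a section of one.

\section*{Notations}

Our terminology is that of \cite{Rock}. Convex sets and faces are nonempty.
Cones contain $0$ but need not be closed. We write $U$ for the closed
Euclidean unit ball, $P_V$ for the orthogonal projection onto a subspace $V$,
and $B^\circ=\{d:\ip cd\le0\text{ for all }c\in B\}$ for the polar of a cone
$B$. The recession cone of a convex set $F$ is $0^+F$, and its barrier cone is
\[
\barr(F)=\{c:\textstyle\sup_{x\in F}\ip cx<\infty\}.
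\]
If $F$ is closed, then $0^+F=\barr(F)^\circ$ \cite[Cor.~14.2.1]{Rock}. The
barrier cone of $P_V(F)$, computed in $V$, is $\barr(F)\cap V$. Each face $G$
of a convex cone $B$ is a convex cone with $G=B\cap\spn G$, and the relative
interiors $\ri G$ of the faces partition $B$ \cite[Thm.~18.2]{Rock}.

A \emph{section} of $F$ is a nonempty intersection of $F$ with an affine
manifold. For $N\ge n$ we identify $\R^n$ with $\R^n\times\{0\}\subset\R^N$.
Countable means finite or countably infinite. By the Tarski--Seidenberg
theorem, sets defined by first-order formulas from semialgebraic sets are
semialgebraic \cite{BCR}. Results of \cite{MNS} are numbered as in the arXiv
version.

\section{Frank-and-Wolfe sets and their sections}
\label{sec:basic}

\begin{definition}[\cite{Klee,JCA,MNS}]
A set $F\subset\R^n$ is a \emph{$FW$-set} if each quadratic function bounded
below on $F$ has a minimizer on $F$. A convex set $F$ is a \emph{$qFW$-set} if
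this holds for those quadratics which are in addition quasi-convex on $F$. An
\emph{$f$-asymptote} of $F$ is an affine manifold which is disjoint from $F$
and at distance $0$ from it.
\end{definition}

We use the following known facts throughout.

\begin{proposition}[{\cite[Thm.~1, Prop.~6, Cor.~2]{MNS}, see also \cite{Klee}}]
\label{known}
For a convex set $F\subset\R^n$ the following are equivalent:
\begin{enumerate}
\item[\rm(1)] $F$ is a $qFW$-set.
\item[\rm(2)] $F$ has no $f$-asymptotes.
\item[\rm(3)] All affine images of $F$ are closed.
\item[\rm(4)] For every linear subspace $L$ the set $P_{L^\perp}(F)$, or
equivalently $F+L$, is closed.
\end{enumerate}
Finite products and nonempty finite intersections of $qFW$-sets are $qFW$.
\end{proposition}

In particular, every section of a convex $FW$-set is $qFW$. It need not be
$FW$, even if it passes through the interior.

\begin{example}
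\label{ex:first}
The function $h(x,y)=(1+x^2)^{-1}+y(1+x^2+y^2)^{1/4}$ has bounded Hessian on
$\R^2$. Hence $\varphi=x^2+y^2+\varepsilon h$ is convex for small
$\varepsilon>0$. Let $F=\{(x,y,z):z\ge\varphi(x,y)\}$. On $F\cap\{y=0\}$ the
quadratic $z-x^2$ is positive with infimum $0$, so this section is not $FW$.

To see that $F$ is $FW$, let $q=\alpha z^2+z\,\ell(x,y)+r(x,y)$ be bounded
below on $F$, with $\ell$ affine and $r$ quadratic. Then $\alpha\ge0$. If
$\alpha>0$, then $q$ is coercive on $F$, where $x^2+y^2\le2z+{\rm const}$. If
$\alpha=0$, then $\ell\ge0$ on $\R^2$, so $\ell$ is constant. The case
$\ell=0$ is clear. For $\ell>0$ we must minimize
$\ell\varphi+r=\ell\varepsilon h+\tilde r$ over $\R^2$, with $\tilde r$
quadratic. As $h$ grows subquadratically, the Hessian of $\tilde r$ is
positive semidefinite. Suppose it has a kernel vector $v\ne0$, so that
$\tilde r$ is affine on the line $(0,-1)+tv$. If $v_2\neq0$, then $h$
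decreases like $-|t|^{3/2}$ at one end of this line. If $v_2=0$, then
$h\to-\infty$ at both ends. Either case contradicts boundedness below. So the
Hessian is positive definite and $\ell\varphi+r$ is coercive.
\end{example}

\begin{remark}
This answers the open question of \cite[Sect.~5]{MNS} in the negative. It also
shows that affine pre-images of $FW$-sets need not be $FW$, so the range
condition in \cite[Prop.~5]{MNS} cannot be omitted.
\end{remark}

\begin{remark}
Our question is of interest only for convex $FW$-sets. Indeed, if
$C\subset\R^n$ is $qFW$, then $(C\times\{0\})\cup(\R^n\times\{-1,1\})$ is
$FW$. For if $q$ is bounded below on this set, then $q(\cdot,1)$ is convex,
and hence so is $q(\cdot,0)$.
\end{remark}

We shall need some ways of producing $qFW$-sets. They rest on the familiar
device of factoring out one direction of recession at a time.

\begin{lemma}
\label{criterion}
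Let $\mathcal C$ be a class of closed convex sets in $\R^n$ such that
$F+\R d\in\mathcal C$ whenever $F\in\mathcal C$ and $d\in0^+F$. Then all
members of $\mathcal C$ are $qFW$.
\end{lemma}

\begin{proof}
We show by induction on $\dim L$ that $F+L$ is closed for all
$F\in\mathcal C$. If $L\cap0^+F=\{0\}$, this is \cite[Cor.~9.1.2]{Rock}.
Otherwise $L=\R d\oplus L'$ with $0\ne d\in0^+F$, and $F+L=(F+\R d)+L'$.
\end{proof}

\begin{lemma}
\label{null}
Let $c_j\to0$ in $\R^n$. Then $S=\{x:\ip{c_j}x\le1\text{ for all }j\}$ is
$qFW$, and $\barr(S)$ is the convex cone generated by the $c_j$.
\end{lemma}

\begin{proof}
On any bounded set all but finitely many of the inequalities hold strictly. If
$d\in0^+S$, then $\ip{c_j}d\le0$ for all $j$. It follows that $S+\R d$ is the
set obtained by replacing by $0$ each $c_j$ with $\ip{c_j}d<0$. So Lemma
\ref{criterion} applies to the class of all such sets. Clearly
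$c_j\in\barr(S)$. Conversely, if $c\in\barr(S)$, then $\ip c\cdot$ has a
maximizer on the $qFW$-set $S$. Near that point $S$ is described by finitely
many of the inequalities, so by Farkas' lemma $c$ is a nonnegative combination
of the $c_j$.
\end{proof}

\begin{lemma}
\label{join}
Let $C,W\subset\R^n$ be $qFW$-sets with the same barrier cone $B$. Then
\[
J(C,W)={\rm co}\big((C\times\{0\})\cup(W\times\{1\})\big)
\]
is a $qFW$-set with barrier cone $B\times\R$.
\end{lemma}

\begin{proof}
The formula for the barrier cone is clear. Both sets in the union have the
recession cone $B^\circ\times\{0\}$. By \cite[Cor.~9.8.1]{Rock}, $J(C,W)$ is
closed and has this recession cone too. Now
$J(C,W)+\R(d,0)=J(C+\R d,W+\R d)$, where $C+\R d$ and $W+\R d$ are $qFW$-sets
with the same barrier cone $B\cap d^\perp$. So Lemma \ref{criterion} applies.
\end{proof}

\section{Barrier cones of quasi-Frank-and-Wolfe sets}
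\label{sec:barrier}

If a $qFW$-set is the sum of a compact set and a closed convex cone, then its
barrier cone is finitely generated \cite[Thm.~2]{MNS}. For general $qFW$-sets,
finite has to be replaced by countable.

\begin{theorem}
\label{countable}
For a convex cone $B\subset\R^n$ the following are equivalent:
\begin{enumerate}
\item[\rm(1)] $B$ is the barrier cone of a $qFW$-set.
\item[\rm(2)] $B$ has countably many faces.
\item[\rm(3)] $B$ is generated, as a convex cone, by a countable set.
\end{enumerate}
\end{theorem}

\begin{proof}
For (2) $\Rightarrow$ (3), choose a countable dense subset of each face $G$.
Its convex hull contains $\ri G$. For (3) $\Rightarrow$ (1), scale the
generators so that they tend to $0$ and use Lemma \ref{null}.

Let us prove (1) $\Rightarrow$ (2). Let $B=\barr(C)$ with $C$ a $qFW$-set, and
let $\pi$ be the nearest point map of $C$. For a face $G$ of $B$ put
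\[
X_G=\{x\in\R^n:x-\pi(x)\in\ri G\}.
\]
These are pairwise disjoint Borel sets, so it suffices to show that each has
positive Lebesgue measure. Fix $G$ and put $V=\spn G$, $L=V^\perp$ and
$C'=P_V(C)$.

1) We claim that for every $y\in C'$ the fibre $C_y=C\cap(y+L)$ has nonempty
interior relative to $y+L$. Otherwise there is $e\in L\setminus\{0\}$ such
that $\ip e\cdot$ is constant on $C_y$. Put $V'=V+\R e$. The convex set
$P_{V'}(C)$ meets the line $y+\R e$ in exactly one point, so neither $e$ nor
$-e$ is a direction of recession of it. But $P_{V'}(C)$ is closed, so its
recession cone is the polar in $V'$ of $B\cap V'$. Hence there are
$b^+,b^-\in B\cap V'$ with $\ip{b^+}e>0>\ip{b^-}e$. The open segment between
them meets $B\cap V=G$. As $G$ is a face, $b^\pm\in G\subset e^\perp$, a
contradiction.

2) Let $\pi'$ be the nearest point map of the closed convex set $C'$ in $V$.
The set $O=\{v\in V:v-\pi'(v)\in\ri G\}$ is open in $V$. It is nonempty,
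because for $c\in\ri G$ the function $\ip c\cdot$ has a maximizer $y$ on $C'$,
and then $y+c\in O$.

Now let $v\in O$, $y=\pi'(v)$ and $c=v-y$. Then $c\in V$ is an outer normal of
$C$ at every point of $C_y$. Therefore $C_y+c\subset X_G\cap(v+L)$. By 1) this
slice has positive measure in $v+L$, a point having measure one in dimension
zero. Fubini's theorem completes the proof.
\end{proof}

\begin{corollary}
\label{finite}
The barrier cone of a semialgebraic $qFW$-set has finitely many faces, and
they are semialgebraic.
\end{corollary}

\begin{proof}
The barrier cone $B$ is semialgebraic, hence so is each face $G=B\cap\spn G$.
The faces correspond bijectively to the orthogonal projection matrices $P$ for
which $B\cap{\rm range}(P)$ is a face of $B$ spanning ${\rm range}(P)$. This
is a first-order condition on $P$, and a countable semialgebraic set is
finite.
\end{proof}

\begin{remark}
Sets at finite Hausdorff distance from each other have the same barrier cone.
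So every convex set at finite Hausdorff distance from the ice cream cone in
$\R^3$ has an $f$-asymptote.
\end{remark}

\section{Wide sets}
\label{sec:wide}

A sequence in a convex set may escape in several directions at different
speeds. The next definition describes the possible directions, and singles out
the sets in which these speeds may be close to each other.

\begin{definition}
Let $F$ be closed and convex. A finite sequence $d_1,\dots,d_m$ is a
\emph{recession flag} of $F$ if for every $c\in\barr(F)$ the first nonzero
number among $\ip c{d_1},\dots,\ip c{d_m}$, if there is one, is negative.

For $\delta>0$ we call $F$ \emph{$\delta$-wide} at $a\in F$ if, for every
recession flag and all exponents $1\ge e_1>\dots>e_m>0$ with
$e_i-e_{i+1}\ge\delta$ for $i<m$, one has
\[
a+T^{e_1}d_1+\dots+T^{e_m}d_m\in F\quad\text{for all sufficiently large }T.
\]
We call $F$ \emph{$\delta$-wide} if it is $\delta$-wide at some point.
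\end{definition}

Initial segments of recession flags are recession flags, and the flags of
length one are the directions of recession. The model of a $\delta$-wide set
is the epigraph of $|x|^{1+\delta}$.

\begin{theorem}
\label{wide}
Let $F\subset\R^n$ be a $\frac1{6n}$-wide $qFW$-set which is a union of closed
Euclidean balls of positive radii. Then $F$ is a $FW$-set.
\end{theorem}

\begin{proof}
We may assume that $F$ is wide at $0$. Put $\eta=1/(2n)$. Replacing $T$ by
$T^3$ in the definition, we have for every recession flag and all large $T$
\begin{equation}
\label{test}
\sum_hT^{e_h}d_h\in F\qquad\text{if }0<e_h\le3\text{ and }e_h-e_{h+1}\ge\eta .
\end{equation}
Let $q(x)=\frac12\ip{Ax}x+\ip bx$, with $A$ symmetric, be bounded below on
$F$, and let $x_k\in F$ be a minimizing sequence. In part 1) we expand $x_k$
along a recession flag and obtain a candidate $w$ for a minimizer. In parts 2)
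and 3) we use (\ref{test}) to determine the signs of the main terms of
$q(x_k)$. Part 4) shows that $w$ is a minimizer.

\medskip
1) We use a known expansion of unbounded sequences, studied systematically in
\cite{DST}. Suppose orthonormal vectors $d_1,\dots,d_{i-1}$ have been chosen,
and let $r_k$ be the projection of $x_k$ onto their orthogonal complement. If
$r_k$ is bounded, pass to a subsequence along which it converges, and stop.
Otherwise pass to a subsequence with $\|r_k\|\to\infty$ and
$r_k/\|r_k\|\to d_i$, and continue. We end with $m\le n$ vectors and
\begin{equation}
\label{expansion}
x_k=w_k+\sum_{i=1}^mt_{ik}d_i,\qquad w_k\to w,\quad t_{ik}\to+\infty,\quad
t_{i+1,k}/t_{ik}\to0 .
\end{equation}
If $m=0$ we are done, so let $m\ge1$. Since $\ip c{x_k}$ is bounded above for
$c\in\barr(F)$, the $d_i$ form a recession flag. Let $L$ be their span. As
$F+L$ is closed, $w\in F+L$. After adding constants to the $t_{ik}$ we may
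therefore assume $w\in F$.

Define affine functions $\ell_i(x)=\ip{Ax+b}{d_i}$. With the convention
$t_{m+1}=t_{m+1,k}=1$, write
\[
p(t):=q\Big(w+\sum_{i=1}^mt_id_i\Big)-q(w)
=\sum_{i=1}^m\ \sum_{j=i}^{m+1}p_{ij}t_it_j .
\]
Thus $p_{ii}=\frac12\ip{Ad_i}{d_i}$, $p_{ij}=\ip{Ad_i}{d_j}$ for $i<j\le m$,
and $p_{i,m+1}=\ell_i(w)$. Then
\begin{equation}
\label{value}
q(x_k)=q(w_k)+p(t_{1k},\dots,t_{mk})
+\sum_{h=1}^mt_{hk}\big(\ell_h(w_k)-\ell_h(w)\big).
\end{equation}

\medskip
2) Call a pair $(i,j)$ \emph{leading} if $p_{ij}\ne0$, while $p_{i'j'}=0$ for
all other pairs with $i'\le i$ and $j'\le j$. We claim that $p_{ij}>0$ for
every leading pair. For $h\le m$ put
\[
t_h=\begin{cases}
T^{2+(m-h)\eta}&\text{if }h\le i,\\
T^{1+(m-h)\eta}&\text{if }j\le m\text{ and }i<h\le j,\\
0&\text{otherwise,}
\end{cases}
\]
and let $u=\sum_{h\le m}t_hd_h$. Note that $(m-h)\eta<\frac12$. By
(\ref{test}) we have $T^{1/2}u\in F$ for large $T$. By convexity,
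$z_T=(1-T^{-1/2})w+u\in F$. Since $\|u\|=o(T^{5/2})$,
\[
q(z_T)=q(w+u)+O(T^{-1/2}\|u\|)=p(t)+o(T^2).
\]
Any other pair $(i',j')$ with $p_{i'j'}\ne0$ has $i'>i$ or $j'>j$. If $j=m+1$,
then $t_it_j\ge T^2$ and $t_{i'}t_{j'}=0$. If $j\le m$, then $t_it_j\ge T^3$
and $t_{i'}t_{j'}=o(T^3)$, because either both factors are $o(T^{3/2})$, or
$t_{j'}\in\{0,1\}$. In both cases $q(z_T)/(t_it_j)\to p_{ij}$. As $q$ is
bounded below on $F$, the claim follows.

\medskip
3) Let $s$ be the least index such that $p_{sj}\ne0$ for some $j$, and put
$s=m+1$ if $p=0$. For $h<s$ the function $\ell_h$ vanishes at $w$ and is
invariant under translations by $L$. Moreover, for all $x$ and $t$,
\begin{equation}
\label{linear}
q\Big(x+\sum_{h<s}t_hd_h\Big)=q(x)+\sum_{h<s}t_h\ell_h(x).
\end{equation}
We claim that
\begin{equation}
\label{sign}
\sum_{h<s}t_{hk}\ell_h(w_k)\ge0\quad\text{for large }k.
\end{equation}
This is trivial if $\ell_h\equiv0$ for all $h<s$. Otherwise let $i<s$ be the
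first index with $\ell_i\not\equiv0$.

Let $x\in F$ and $0<\lambda<1$. For large $T$ the point
$(1-\lambda)x+\lambda\sum_{h\le i}T^{2+(i-h)\eta}d_h$ lies in $F$. By
(\ref{linear}) the value of $q$ there is
$q((1-\lambda)x)+\lambda T^2\ell_i((1-\lambda)x)$. Letting $T\to\infty$ and
then $\lambda\to0$, we see that $\ell_i\ge0$ on $F$.

Next we show that each $\ell_j$ with $j<s$ is a multiple of $\ell_i$. Suppose
$j$ is the first index for which this fails. As these functions vanish at $w$,
there is $v$ with $\ell_h(w+v)=0$ for $h<j$ and $\ell_j(w+v)=-1$. Take a ball
in $F$ containing $w$. On this ball the nonconstant function $\ell_i$ is
minimal at $w$, so the line $w+\R v$ is tangent to the ball. Hence there are
points $y_T\in F$ with $y_T=w+T^{-1/2}v+O(1/T)$. The points
$y_T'=(1-1/T)y_T$ satisfy the same estimate, so
\[
\ell_h(y_T')=O(1/T)\quad(h<j),\qquad \ell_j(y_T')=-T^{-1/2}+O(1/T).
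\]
By (\ref{test}) and convexity,
$y_T'+\frac1T\sum_{h\le j}T^{2+(j-h)\eta}d_h\in F$ for large $T$. By
(\ref{linear}) the value of $q$ at this point is
$-T^{1/2}+O(T^{(j-1)\eta})$. This tends to $-\infty$, a contradiction.

The sum in (\ref{sign}) therefore equals $t_{ik}(1+o(1))\ell_i(w_k)$. Since
$\ell_i(w_k)=\ell_i(x_k)\ge0$, this proves (\ref{sign}).

\medskip
4) Suppose $s\le m$, and let $\mu_k$ be the sum of the positive terms
$p_{ij}t_{ik}t_{jk}$ over all leading pairs. Every other pair with nonzero
coefficient lies componentwise above a leading one, so by (\ref{expansion})
its term is $o(\mu_k)$. Some pair $(s,j)$ is leading, so $t_{sk}=O(\mu_k)$ and
$\mu_k\to\infty$. In the last sum of (\ref{value}) the terms with $h\ge s$ are
$o(t_{sk})$, and those with $h<s$ are covered by (\ref{sign}). Hence
$q(x_k)\ge q(w_k)+(1-o(1))\mu_k\to\infty$, which is impossible for a
minimizing sequence.

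Thus $s=m+1$ and $p=0$. Now (\ref{value}) and (\ref{sign}) give
$q(x_k)\ge q(w_k)$ for large $k$. In the limit, $\inf_Fq\ge q(w)$.
\end{proof}

\begin{remark}
Neither additional hypothesis can be dropped. The planar section in Example
\ref{ex:first} is a $qFW$-set and a union of discs, but is not $FW$. For the
other hypothesis we modify \cite[Example~3]{MNS}. With $\alpha=1+\delta$, the
set $\{x\in\R^4:|x_2|^\alpha\le x_1\le1,\ |x_3|^\alpha\le x_4\}$ is a
$\delta$-wide $qFW$-set. On it $x_1x_4-\alpha x_2x_3+x_1$ has the infimum
$1-\alpha$, which is not attained.
\end{remark}

Theorem \ref{wide} is useful because wide sets can be built with a prescribed
barrier cone.

\begin{proposition}
\label{existence}
Let $B\subset\R^n$ be a convex cone with finitely many faces, and let
$\delta>0$. For each face $G$ choose $c_G\in\ri G$ and put
\[
W_G=\{x:\dist(x,G^\circ)^{1+\delta}+\ip{c_G}x\le1\},\qquad
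W=\bigcap_GW_G .
\]
Then $W$ is a $qFW$-set with barrier cone $B$, and it is $\delta$-wide at $0$.
\end{proposition}

\begin{proof}
1) The set $W_G$ is closed and convex, has $0$ in its interior, and satisfies
$G^\circ\subset0^+W_G$. Let $c\in\ri G$ and choose $\varepsilon>0$ with
$g=c-\varepsilon c_G\in G$. For $x\in W_G$ and $\rho=\dist(x,G^\circ)$ we get
\[
\ip cx=\ip gx+\varepsilon\ip{c_G}x\le\|g\|\rho+\varepsilon(1-\rho^{1+\delta}),
\]
which is bounded above. So $\ri G\subset\barr(W_G)$, and consequently
$0^+W_G=G^\circ$.

Let $d\in G^\circ$. If $d\in G^\perp$, then $W_G+\R d=W_G$. If
$d\notin G^\perp$, then $\ip{c_G}d<0$ and so $W_G+\R d=\R^n$. By Lemma
\ref{criterion}, applied to the class $\{W_G,\R^n\}$, the set $W_G$ is $qFW$.

We have $\barr(W_G)\subset G^{\circ\circ}=\overline G$. If $c\in\barr(W_G)$ is
not in $\ri G$, a proper supporting hyperplane of $\overline G$ at $c$ gives
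$d\in G^\circ\setminus G^\perp$ with $\ip cd=0$. Then $\ip c\cdot$ is bounded
above on $W_G+\R d=\R^n$, so $c=0$. Thus $\barr(W_G)=\ri G\cup\{0\}$.

2) By Proposition \ref{known}, $W$ is $qFW$. The sets $W_G$ have a common
interior point, so \cite[Cor.~16.4.1]{Rock} gives
$\barr(W)=\sum_G\barr(W_G)=B$.

3) Let $u=\sum_hT^{e_h}d_h$, with a recession flag of $W$ and exponents as in
the definition, and fix a face $G$. If all $d_h$ lie in $G^\perp$, then
$u\in W_G$. Otherwise let $d_i$ be the first one outside $G^\perp$. Since
$G\subset B$, the flag condition gives $d_i\in G^\circ$, hence
$\ip{c_G}{d_i}<0$. Now
\[
\ip{c_G}u=\big(\ip{c_G}{d_i}+o(1)\big)T^{e_i},\qquad
\dist(u,G^\circ)=O(T^{e_i-\delta}),
\]
and $(1+\delta)(e_i-\delta)<e_i$ because $e_i\le1$. So $u\in W_G$ for large
$T$. There are finitely many faces, so $u\in W$ for large $T$.
\end{proof}

\begin{corollary}
\label{cones}
Every convex cone with finitely many faces is the barrier cone of a convex
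$FW$-set. Every closed convex cone $D\subset\R^n$ is the recession cone of a
convex $FW$-set, for instance of
\[
\big\{x:\dist(x,D)^{1+\frac1{6n}}+\ip cx\le1\big\}+U,\qquad c\in\ri D^\circ .
\]
\end{corollary}

\begin{proof}
Take $\delta=1/(6n)$ in Proposition \ref{existence}. Adding the compact set
$U$ preserves the barrier cone, wideness and closedness of all linear images.
So $W+U$ is $FW$ by Theorem \ref{wide}. For the second statement take
$B=\ri D^\circ\cup\{0\}$, whose only faces are $B$ and possibly $\{0\}$.
\end{proof}

\section{Faces of Frank-and-Wolfe sets}
\label{sec:faces}

Wideness is tested at a single point. We can therefore make a given set wide
by joining it to a wide set placed in a parallel hyperplane.

\begin{proposition}
\label{face}
Let $C\subset\R^n$ be a $qFW$-set whose barrier cone has finitely many faces.
Then there is a convex $FW$-set $F\subset\R^n\times[0,3]$ with
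$F\cap(\R^n\times\{0\})=C\times\{0\}$.
\end{proposition}

\begin{proof}
Let $W$ be given by Proposition \ref{existence} for $B=\barr(C)$ and
$\delta=1/(6n+6)$. With $U$ the unit ball of $\R^{n+1}$, put
\begin{equation}
\label{F}
F=J(C,W)+U+(0,1).
\end{equation}
Then $F\subset\R^n\times[0,3]$. The only point of $U+(0,1)$ with last
coordinate $0$ is the origin, so $F\cap(\R^n\times\{0\})=C\times\{0\}$.

By Lemma \ref{join} and compactness of $U$, the set $F$ is $qFW$ with barrier
cone $B\times\R$. Since this cone contains $(0,\pm1)$, all vectors in a
recession flag of $F$ have last coordinate $0$. They then form a recession
flag of $W$. As $W\times\{2\}\subset F$, the set $F$ is $\delta$-wide at
$(0,2)$. It is a union of unit balls, so Theorem \ref{wide} applies.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{main}
For a semialgebraic convex set $C\subset\R^n$ the following are equivalent:
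\begin{enumerate}
\item[\rm(1)] $C$ is a $qFW$-set, that is, $C$ has no $f$-asymptotes.
\item[\rm(2)] $C$ is an exposed face of a semialgebraic convex $FW$-set in
$\R^{n+1}$.
\item[\rm(3)] $C$ is a section of a convex $FW$-set in some $\R^N$.
\item[\rm(4)] $C$ is a finite intersection of convex $FW$-sets in some $\R^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1). By Corollary \ref{finite}, Proposition \ref{face} applies. The
faces of $\barr(C)$ are semialgebraic and $\delta$ is rational, so the set
(\ref{F}) is semialgebraic. This gives (2). The implications
(2) $\Rightarrow$ (3) $\Rightarrow$ (4) are clear, affine manifolds being
$FW$. Finally, (4) $\Rightarrow$ (1) follows from Proposition \ref{known}.
\end{proof}

\begin{remark}
A nonempty set defined by finitely many convex polynomial inequalities is
$qFW$, see \cite{BK} or \cite[Cor.~3]{MNS}. With one nonlinear inequality it
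is $FW$ \cite{LLP}, and with two it need not be \cite{LZ}. By Theorem
\ref{main} it is always the solution set of a linear program over a convex
$FW$-set with one more variable.
\end{remark}

\begin{remark}
Proposition \ref{face} also covers many sets which are not semialgebraic.
Examples are all $qFW$-sets in the plane, and the epigraphs of all finite
convex functions of superlinear growth.
\end{remark}

\section{A set which is not an exposed face}
\label{sec:counter}

The barrier cone of any $qFW$-set has countably many faces, so one might
expect a diagonal argument to remove the finiteness hypothesis from
Proposition \ref{face}. This is impossible, however many dimensions are added.

\begin{theorem}
\label{counter}
There is a $qFW$-set $C\subset\R^7$ which is not an exposed face of a convex
$FW$-set in $\R^N$ for any $N\ge7$.
\end{theorem}

Call $\{\theta\in\R^2:\theta_i=r\}$, with $i\in\{1,2\}$ and $r\in\mathbb Q$, a
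\emph{rational line}, and enumerate these lines as
$\Lambda_1,\Lambda_2,\dots$. The following lemma is a form of Khintchine's
argument for the existence of singular vectors \cite{Khintchine}; see
\cite{KMW} for a general version.

\begin{lemma}
\label{khintchine}
Let $\Theta\subset\R^2$ be a $G_\delta$-set which meets $\Lambda_1$. Suppose
$\Theta\cap\Lambda_j$ is open in $\Lambda_j$ for every $j$. Then $\Theta$
contains a point lying on no rational line.
\end{lemma}

\begin{proof}
Let $Y_0=\Theta\cap\bigcup_j\Lambda_j$ and $Y=\overline{Y_0}$. Then
$\Theta\cap Y$ is a dense $G_\delta$-subset of $Y$. From a point of
$Y_0\cap\Lambda_j$ we can move within $\Theta$, by arbitrarily small amounts,
first along $\Lambda_j$ to a point of $\mathbb Q^2$, and then along the
perpendicular rational line. So $Y\setminus\Lambda_j$ is dense and open in
$Y$. The claim follows from Baire's theorem.
\end{proof}

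\begin{proof}[Proof of Theorem \ref{counter}]
In part 1) we construct $C$. In part 2) we attach a family of quadratics
$q_\theta$ to any $qFW$-set $F$ having $C$ as an exposed face. Parts 3) and 4)
verify the hypotheses of Lemma \ref{khintchine}, and part 5) concludes that
$F$ is not $FW$.

\medskip
1) Write the points of $\R^5$ as $x=(x_0,x_1,x_2,x_1',x_2')$. For
$\theta\in\R^2$ put
\[
d_\theta=(1,\theta_1,\theta_2,\theta_1^2,\theta_2^2),\qquad
\rho_\theta(x)=\dist(x,\R d_\theta).
\]
If $\Lambda_j=\{\theta_i=r\}$, let $f_j$ be the linear form
$x_i'-2rx_i+r^2x_0$ divided by its norm. Then $f_j(d_\theta)$ is a positive
multiple of $(\theta_i-r)^2$. In particular, $f_j\le\rho_\theta$ for
$\theta\in\Lambda_j$.

Let $Z=\{z\in\R^2:z_2\ge z_1^2+\exp(-z_1^2)\}$ and $g(z)=z_2-z_1^2$. The set
$Z$ is $qFW$, and $g$ is positive on $Z$ with infimum $0$
\cite[Example~2]{MNS}. Define
\[
C=\{(x,z)\in\R^5\times Z:\ \|z\|_\infty\le f_j(x)+j+1\text{ for all }j\ge1\}.
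\]
The point $x=0$, $z=(0,\frac32)$ is interior to $C$. By Lemma \ref{null} and
Proposition \ref{known}, $C$ is $qFW$. It contains no line, since the $f_j$
have no common zero other than $0$. If $\theta$ lies on no rational line, then
$f_j(d_\theta)>0$ for all $j$, and therefore
\begin{equation}
\label{lift}
\text{for each }z\in Z,\quad(td_\theta,z)\in C\text{ for all large }t.
\end{equation}

\medskip
2) Let $F\subset\R^N$ be a $qFW$-set, and let $y$ be an affine function with
$y\ge0$ on $F$ and $F\cap\{y=0\}=C$. We regard $x$, $z$ and $\rho_\theta$ as
functions of $\xi\in\R^N$. As $y$ vanishes on the affine hull $\R^7$ of $C$,
it is linear, and we may assume $|y(\xi)|\le\|\xi\|$. The direction of a line
in $F$ would annihilate $y$ and give a line in $C$. So $F$ contains no line,
and $\barr(F)$ has an interior point. The support function of $F$ is bounded
near that point, which yields an affine function $\lambda$ with
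$\lambda(\xi)\ge1+\|\xi\|$ on $F$. Its linear part satisfies
$\lambda_0(e)\ge\|e\|$ on $0^+F$.

If a linear form $f$ is bounded above on $C$, then $f\le K(1+y)$ on $F$ for
some $K$. Indeed, for $R>\sup_Cf$ the point $(R,0)$ is outside the closed
convex image of $F$ under $(f,y)$. So $\alpha f+\beta y<\alpha R$ on $F$ for
some $\alpha,\beta$, and evaluation on $C$ shows $\alpha>0$. Applying this to
the forms $\pm z_i-f_j(x)$, we obtain constants $K_j>0$ with
\begin{equation}
\label{bound}
1+\|z\|_\infty\le\rho_\theta+K_j(1+y)\quad\text{on }F,\text{ for all }
\theta\in\Lambda_j .
\end{equation}
We record a consequence.
\begin{enumerate}
\item[$(*)$] Fix $j$, and let $\xi_k\in F$ and $\theta^k\in\Lambda_j$. If
$y(\xi_k)\to0$ and $\rho_{\theta^k}(\xi_k)$ is bounded, then
$g(z(\xi_k))>0$ for large $k$.
\end{enumerate}
For $z(\xi_k)$ is bounded by (\ref{bound}). If $\bar z$ is a cluster point,
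then $(\bar z,0)$ lies in the closed image of $F$ under $(z,y)$. Hence
$\bar z\in Z$ and $g(\bar z)>0$.

For a constant $M\ge3$ consider the quadratic function $q_\theta$ and its
homogeneous part $Q_\theta$ of degree two,
\[
q_\theta=g(z)+M(\rho_\theta^2+y\lambda),\qquad
Q_\theta=-z_1^2+M(\rho_\theta^2+y\lambda_0).
\]
Let $\theta\in\Lambda_j$. By (\ref{bound}) we have
$-g(z)\le2\rho_\theta^2+2K_j^2(1+y)^2$ on $F$, and
$z_1^2\le2\rho_\theta^2+2K_j^2y^2$ on $0^+F$. Put $E=\{e\in0^+F:y(e)>0\}$.
It follows that
\begin{align}
\xi\in F,\ q_\theta(\xi)\le0\quad&\Longrightarrow\quad
\rho_\theta(\xi)^2+My(\xi)(1+\|\xi\|)\le2K_j^2(1+y(\xi))^2,\label{badpoint}\\
e\in E,\ Q_\theta(e)\le0\quad&\Longrightarrow\quad
M\|e\|\le2K_j^2\,y(e).\label{baddirection}
\end{align}
Define
\[
\Theta=\{\theta\in\R^2:\ q_\theta>0\text{ on }F,\ \ Q_\theta>0\text{ on }E\}.
\]
Both $F$ and $E$ are countable unions of compact sets, and positivity on a
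compact set is an open condition on $\theta$. So $\Theta$ is a $G_\delta$-set.

\medskip
3) Fix $\theta\in\Lambda_1$. We show that $\theta\in\Theta$ if $M$ is large.
By (\ref{baddirection}), $Q_\theta>0$ on $E$ once $M>2K_1^2$. Suppose that for
values $M_k\to\infty$ there were $\xi_k\in F$ with $q_\theta(\xi_k)\le0$.
Since $y(\xi_k)\le\|\xi_k\|$, (\ref{badpoint}) gives
$M_ky(\xi_k)\le2K_1^2(1+y(\xi_k))$. So $y(\xi_k)\to0$, and by
(\ref{badpoint}) again $\rho_\theta(\xi_k)$ is bounded. This contradicts
$(*)$, as $q_\theta\ge g(z)$ on $F$. We now fix $M$ such that $\Theta$ meets
$\Lambda_1$.

\medskip
4) We show that $\Theta\cap\Lambda_j$ is open in $\Lambda_j$. Suppose
$\theta^k\in\Lambda_j\setminus\Theta$ converge to $\theta\in\Theta$. Passing
to a subsequence, we may assume that all $\theta^k$ violate the same one of
the two conditions defining $\Theta$.

Suppose first that $Q_{\theta^k}(e_k)\le0$ with unit vectors $e_k\in E$. By
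(\ref{baddirection}), $y(e_k)$ is bounded away from $0$. A cluster point $e$
then lies in $E$ and satisfies $Q_\theta(e)\le0$, a contradiction.

Suppose next that $q_{\theta^k}(\xi_k)\le0$ with $\xi_k\in F$. Since
$q_\theta>0$ on $F$, we have $\|\xi_k\|\to\infty$. If $y(\xi_k)$ is bounded
along a subsequence, then (\ref{badpoint}) shows that along it $y(\xi_k)\to0$
and $\rho_{\theta^k}(\xi_k)$ is bounded. This contradicts $(*)$. So
$y(\xi_k)\to\infty$, and by (\ref{badpoint}) the ratio $y(\xi_k)/\|\xi_k\|$ is
bounded away from $0$ for large $k$. A cluster point $e$ of $\xi_k/\|\xi_k\|$
again lies in $E$ and satisfies $Q_\theta(e)\le0$, a contradiction.

\medskip
5) By Lemma \ref{khintchine}, some $\theta\in\Theta$ lies on no rational line.
Then $q_\theta>0$ on $F$. At the points (\ref{lift}) we have $q_\theta=g(z)$,
with $z\in Z$ arbitrary. So $q_\theta$ has infimum $0$ on $F$ and does not
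attain it. Hence $F$ is not $FW$. As every convex $FW$-set is $qFW$, the
theorem follows.
\end{proof}

\begin{remark}
The penalty term $y\lambda$ in this proof requires $y\ge0$ on $F$. The
argument therefore says nothing about sections through the interior, such as
the one in Example \ref{ex:first}.

\medskip\noindent
{\bf Open questions:} Is every $qFW$-set a section of a convex $FW$-set? Is
every countably generated convex cone the barrier cone of a convex $FW$-set?
\end{remark}

\end{document}
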